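\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\leak}{leak}
\newcommand{\rs}{\rho^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\Q}{\mathcal Q}

\title{A Sharp Approximation Threshold for MILP-Based\\ Fair and Robust Graph Covering at Small Failure Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rahmattalabi et al.\ (NeurIPS 2019) select $I$ monitors in a network so that each of $C$ groups stays well covered when up to $J$ monitors fail, and they approximate this problem by a mixed-integer linear program (MILP). We ask what fraction of the optimal maximin coverage can be guaranteed by \emph{any} polynomial-time method with free access to an exact MILP solver. When $C$ is part of the input and failures are rare, the answer is a constant $\rs$, given by a variational formula, with $0.721\le\rs\le 13/18<0.7223$. A randomized algorithm achieves $\rs-\eps$ whenever $I\ge a_\eps\,CJ\ln(2C)$. With a failure budget for each group, achieving $\rs+\eps$ is $\Sigma_2^p$-hard, even in this regime. With a single failure budget, the same lower bound holds unless $\exists\forall$-SAT has a randomized subexponential-time algorithm with an NP oracle. For one group, in the same regime, $7/9-\eps$ is achievable. Under these assumptions, therefore, fairness strictly reduces what a solver can guarantee.
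\end{abstract}

\section{Introduction}

\textbf{Motivation.} In peer-led interventions such as gatekeeper training for suicide prevention, a few members of a community (monitors) are trained to look after their neighbors, and some of them later turn out to be unavailable. Rahmattalabi et al.~\cite{source} showed that maximizing worst-case coverage can leave some racial groups poorly protected, and they introduced the robust graph covering problem with maximin fairness constraints. They proved it NP-hard and proposed a conservative approximation, based on $K$-adaptability, that is an MILP of polynomial size for fixed $K$. The method works well in their experiments, but it comes with no approximation ratio.

How much could a better formulation achieve? NP-hardness says nothing about this question, because a method that calls an MILP solver is already willing to solve NP-hard problems. For the same reason, the $1-1/e$ barrier for maximum coverage~\cite{feige} does not apply. Indeed, when the number of failures is fixed, listing all scenarios gives an exact MILP of polynomial size. One might hope for accurate formulations at least when the number of failures is a vanishing fraction of the budget. We show that this hope fails, and we locate the limit exactly, see Table~\ref{tab}.

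\begin{table}[t]
\small\centering
\begin{tabular}{llll}
\toprule
Setting & Achievable & Not achievable & Reference\\
\midrule
No solver, one group, no failures & $1-1/e\approx0.632$ & $1-1/e+\eps$ & \cite{nwf,feige}\\
Solver, $C$ part of the input & $\rs-\eps\quad(\rs\ge0.721)$ & $\rs+\eps\quad(\rs\le 13/18)$ & Theorems~\ref{thm:hard}, \ref{thm:alg}\\
Solver, one group & $7/9-\eps\approx0.778$ & $\frac{e+1}{e+2}+\eps\approx0.788$ & Proposition~\ref{prop:one}\\
\bottomrule
\end{tabular}
\caption{Approximation ratios. The last two rows concern instances with $I\ge a_\eps CJ\ln(2C)$, and their lower bounds hold under the assumptions of Corollary~\ref{cor}. The lower bound in the first row assumes $\mathrm P\ne\mathrm{NP}$.}
\label{tab}
\end{table}

\textbf{Proposed Approach and Contributions.} We treat the solver as an oracle. Our lower bound thus applies to every formulation of polynomial size and to every decomposition or scenario generation scheme with polynomially many iterations. Such a method cannot identify a robust solution among exponentially many plausible ones, but it can hedge by dividing its budget among several of them. Hedging protects against failures and wastes coverage through overlap. The constant $\rs$ is the value of the best hedge.

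Our contributions are as follows. \emph{(i)} We define $\rs$ by a variational formula and determine it to within $0.0013$. \emph{(ii)} We prove that beating $\rs$ is $\Sigma_2^p$-hard for the group-based uncertainty sets proposed in~\cite{source}. For their basic set, in which any $J$ nodes may fail, we obtain the same gap by a subexponential reduction. \emph{(iii)} We give a matching algorithm for $I\ge a_\eps CJ\ln(2C)$, whose running time is polynomial for unbounded $J$ and $C$. \emph{(iv)} We show that a strictly better ratio is achievable in this regime when there is only one group.

\textbf{Related Work.} Three lines of research bear on these results.

\textit{Fair and Robust Submodular Optimization.} Without failures, a ratio close to $1-1/e$ can be achieved for all groups at once if the number of groups is small relative to the budget~\cite{udwani,tsang}. With failures and one objective, constant ratios are known for $J=o(I)$~\cite{orlin,bogunovic}. With both failures and groups, Nguyen and Thai~\cite{nguyen} nearly meet all coverage targets, but they exceed the budget by a factor that grows with $J$ and need time exponential in $J$. Their lower bounds concern NP-hardness and value queries, so they do not constrain a solver that is given the graph.

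\textit{Robust Optimization.} The number of policies that $K$-adaptability requires is studied in~\cite{hkw,kurtz}. These results concern one particular approximation scheme. The exact versions of many robust problems are known to be complete for higher levels of the polynomial hierarchy~\cite{grune,poss}. We know of no earlier hardness of approximation against a solver for robust graph covering, and of no earlier solver-aided guarantee above $1-1/e$ for unbounded $J$.

\textit{Complexity Theory.} Hardness of approximation at the second level is studied in, e.g.,~\cite{umans,haviv}. Our reduction uses assignment testers~\cite{dinur}, parallel repetition~\cite{raz}, and a product gadget modeled on Feige's partition systems~\cite{feige}. The subexponential version adapts birthday repetition~\cite{aim} and the entropy analysis of~\cite{bkrw}, and Lemma~\ref{lem:view} is in the spirit of correlation rounding~\cite{brs}. In the algorithm, sampling the surviving candidates with an NP oracle follows~\cite{bshouty,cai}, and setting aside a small reserve against failures follows~\cite{orlin,bogunovic}. The new ingredients are the analysis of blends of sampled solutions and the construction showing that nothing beats the best blend.

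\section{Solver-Aided Fair and Robust Graph Covering}\label{sec:model}

We use the model of~\cite{source}. The nodes $\mathcal N=\{1,\dots,N\}$ of a graph are partitioned into groups $\mathcal N_1,\dots,\mathcal N_C$, and we put $\mathcal N_0:=\mathcal N$. A \emph{solution} $\bm x$ is a set of at most $I$ monitors. A \emph{scenario} $\bm\xi\in\{0,1\}^N$ indicates which nodes are available. A node is covered if one of its (in-)neighbors is an available monitor, and $F_c(\bm x,\bm\xi)$ is the number of covered nodes in $\mathcal N_c$. The scenarios form a nonempty set $\Xi=\{\bm\xi\in\{0,1\}^N:\bm A\bm\xi\ge\bm b\}$, and each has at most $J$ failures, where $J\ge1$ is given. Two uncertainty sets from~\cite{source} are of special interest:
\begin{itemize}
\item[(a)] \emph{group budgets}: at most $J_c$ nodes of each group $\mathcal N_c$ fail, and $J=\sum_cJ_c$;
\item[(b)] \emph{a single budget}: at most $J$ nodes fail.
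\end{itemize}
The fairness level of a solution and the maximin level are
\[
W(\bm x):=\min_{1\le c\le C}\ \min_{\bm\xi\in\Xi}\ \frac{F_c(\bm x,\bm\xi)}{|\mathcal N_c|},\qquad W^\star:=\max_{\bm x}W(\bm x).
\]

\begin{definition}
A \emph{solver-aided algorithm} is a randomized algorithm that runs in expected polynomial time and may solve, at unit cost, any MILP that it writes down. It has \emph{ratio} $\rho$ if, with probability at least $2/3$, it returns a solution with $W(\bm x)\ge\rho W^\star$.
\end{definition}

Access to a solver is equivalent to access to an NP oracle. In particular, a solver-aided algorithm can evaluate $W(\bm x)$ exactly for any given $\bm x$. Throughout, $[m]:=\{1,\dots,m\}$, the sum of the entries of a vector $\bm t$ is $|\bm t|$, and $\tilde O$ hides polylogarithmic factors.

\section{The Approximation Threshold}\label{sec:hard}

\textbf{Blends.} Suppose that we keep a random fraction $t_i$ of the $i$th of $k$ solutions, and spread a further fraction $t_0$ of the budget thinly over many other solutions. Consider a node that is covered by a fraction $p_0$ of the latter, and let $Y_i\in\{0,1\}$ indicate whether the $i$th solution covers it. The node remains covered with probability at least
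\[
q_{\bm t}(p_0,\bm Y):=1-e^{-t_0p_0}\prod_{i=1}^k(1-t_iY_i).
\]

\begin{definition}\label{def:rho}
A \emph{blend} of order $k\ge1$ is a vector $\bm t=(t_0,\dots,t_k)\in\mathbb R_+\times[0,1]^k$. A vector $\bm\lambda\in\mathbb R_+^{k+1}$ is \emph{admissible} for $\bm t$ if
\begin{equation}\label{eq:adm}
\EX\min\bigl\{q_{\bm t}(p_0,\bm Y)-\bm\lambda^\top\bm p,\ 1-|\bm\lambda|\bigr\}\ \ge\ 0\qquad\forall\bm p\in[0,1]^{k+1},
\end{equation}
where $Y_1,\dots,Y_k$ are independent Bernoulli variables with means $p_1,\dots,p_k$. We set
\[
\rs:=\sup\bigl\{|\bm\lambda|:\ \bm\lambda\text{ is admissible for a blend }\bm t\text{, of any order, with }|\bm t|\le1\bigr\}.
\]
\end{definition}

The minimum in~\eqref{eq:adm} represents the adversary, who decides whether a node is left to the blend or is covered anyway by an influential monitor that survives.

\begin{proposition}\label{prop:value}
It holds that $0.721\le\rs\le13/18$.
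\end{proposition}
\textit{Proof Sketch.} Sort $t_1\ge t_2\ge\cdots$. Suitable choices of $\bm p$ give $e^{-t_0}\prod_{i>\kappa}(1-t_i)\le(\kappa+1)(1-|\bm\lambda|)$ for $\kappa=0,1,2$. At $|\bm\lambda|=13/18$, the cheapest blend that satisfies these inequalities has shares $\frac12,\frac13,\frac16$, which exhaust the budget. The same blend gives the lower bound. $\blacksquare$

\medskip
\textbf{Lower Bound.} We reduce from $\exists\forall$-SAT, the $\Sigma_2^p$-complete problem of deciding whether a quantified Boolean formula $\exists a\,\forall a'\,\varphi(a,a')$ is true. Complete proofs of all statements are in the supplemental material.

\begin{theorem}\label{thm:hard}
Fix $\eps,\beta>0$. From an $\exists\forall$ formula of size $s$, one can construct an instance on an undirected graph with $CJ\le I^\beta$, and a number $W_0>0$, such that
\[
W^\star\ge W_0\ \text{ if the formula is true},\qquad W^\star\le(\rs+\eps)W_0\ \text{ if it is false}.
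\]
The construction takes (a) polynomial time with group budgets, and (b) time $2^{\tilde O(\sqrt s)}$ with a single budget. The number of groups grows with $s$.
\end{theorem}
\textit{Proof Sketch.} A solution spends almost all of its budget on monitors of small degree that spell out an encoding of an assignment $a$. The adversary acts on a few hubs. It can make the surviving hubs duplicate the coverage of the solution, but only by exhibiting a refutation of $a$. If the formula is true, one assignment has no refutation, and its coverage cannot be duplicated. If the formula is false, every solution looks locally like some blend $\bm t$. By separation, the absence of an admissible vector with $|\bm\lambda|=\rs+\eps/2$ yields a finite gadget that defeats $\bm t$. The instance has a group for every locality and every blend on a grid, and maximin fairness makes one defeated group enough. $\blacksquare$

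\begin{corollary}\label{cor}
Fix $\eps,\beta>0$, and suppose that a solver-aided algorithm has ratio $\rs+\eps$ on all instances with $CJ\le I^\beta$ and one of the two types of uncertainty set.
(a) For group budgets, the polynomial hierarchy collapses.
(b) For a single budget, $\exists\forall$-SAT can be decided in randomized time $2^{\tilde O(\sqrt s)}$ with an NP oracle.
\end{corollary}

The conclusion of part (b) contradicts the analogue of the randomized Exponential Time Hypothesis one level up in the hierarchy.

\section{Solution Approach}\label{sec:alg}

We now show that the constant in Theorem~\ref{thm:hard} cannot be lowered. The algorithm handles arbitrary coverage targets, including a target $T_0$ for the total coverage.

\begin{theorem}\label{thm:alg}
For every $\eps>0$, there are a constant $a_\eps$ and a solver-aided algorithm with the following guarantee. Given an instance with $I\ge a_\eps CJ\ln(2C)$ and targets $T_0,\dots,T_C\ge0$, it either returns a solution with
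\[
F_c(\bm x,\bm\xi)\ge(\rs-\eps)\,T_c\qquad\forall c\in\{0,\dots,C\},\ \forall\bm\xi\in\Xi,
\]
or reports correctly that no solution has $F_c(\bm x,\bm\xi)\ge T_c$ for all $c$ and $\bm\xi$.
\end{theorem}

There are at most $N+1$ possible values $W$ of $W^\star$. Trying $T_c=W|\mathcal N_c|$ for each gives ratio $\rs-\eps$. Trying all values of $T_0$ for a fixed feasible $W$ approximates the constrained problem of~\cite{source}, with the objective and the fairness constraints both met up to the factor $\rs-\eps$.

We prove the theorem with $5\eps$ in place of $\eps$, for rational $\eps\le1/50$, and we discard zero targets. There are three steps.

\textbf{Linearization.} Let $\Lambda:=J\lceil a'_\eps\ln(2C)\rceil$, where $a'_\eps$ is a large constant. We first select a \emph{reserve} $P$ of monitors that will belong to the output. Let $A_{\bm\xi}$ be the set of nodes that $P$ covers in scenario $\bm\xi$. Let $\bm y(\bm x)\in\{0,1\}^N$ indicate the nodes that $\bm x\setminus P$ covers when nothing fails.

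\begin{lemma}\label{lem:reserve}
In polynomial time, one can find a set $P$ with $|P|\le(C+1)\Lambda$, a set $\mathcal O$ of \emph{open} indices, and for each $c\in\mathcal O$ a function
\[
h_c(\bm y,\bm\xi)=d_c+\sum_{n\in A_{\bm\xi}}w_{cn}+\sum_{n\notin A_{\bm\xi}}w_{cn}y_n,\qquad d_c,w_{cn}\ge0,
\]
such that the following hold for all $\bm\xi\in\Xi$ and all sets of monitors $\bm x$.
\begin{itemize}
\item[(i)] If $c\in\mathcal O$, then $F_c(\bm x,\bm\xi)/T_c\le h_c(\bm y(\bm x),\bm\xi)$, and adding one monitor to $\bm x$ raises the right-hand side by at most $1/\Lambda$.
\item[(ii)] If $\bm x\supseteq P$, then $F_c(\bm x,\bm\xi)/T_c$ is at least $h_c(\bm y(\bm x),\bm\xi)-\eps$ for $c\in\mathcal O$, and at least $1-\eps$ for $c\notin\mathcal O$.
\end{itemize}
\end{lemma}

\textbf{Rounding.} Given solutions $\bm x^j$ with shares $\pi_j\ge0$, $\sum_j\pi_j\le1$, define their \emph{blended vector} $\bm q$ by $q_n:=1-\prod_j(1-\pi_jy_n(\bm x^j))$.

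\begin{lemma}\label{lem:round}
Let $I\ge a_\eps CJ\ln(2C)$ and $\gamma\in[2/3,1]$. Given solutions and shares such that $h_c(\bm q,\bm\xi)\ge\gamma$ for all $c\in\mathcal O$ and $\bm\xi\in\Xi$, a solver-aided algorithm finds a solution with $F_c(\bm x,\bm\xi)\ge(\gamma-3\eps)T_c$ for all $c$ and $\bm\xi$.
\end{lemma}

\textbf{Scenario Generation.} Fix a rational blend $\bm t$ with $|\bm t|\le1$ and a rational admissible $\bm\lambda$ with $|\bm\lambda|\ge\rs-\eps$. A scenario $\bm\xi$ \emph{eliminates} $\bm x$ if $F_c(\bm x,\bm\xi)<T_c$ for some $c$. We keep a list of scenarios, initially empty, and let $\mathcal V$ be the set of solutions that no listed scenario eliminates. Each round proceeds as follows, with all samples independent and uniform on $\mathcal V$.
\begin{enumerate}
\item If $\mathcal V=\emptyset$, report that the targets cannot be met.
\item Draw $m:=\lceil2(N+1)/\eps^2\rceil$ samples, and let $\bm p^0$ be the mean of their vectors $\bm y$. If $h_c(\bm p^0,\bm\xi)<1-\eps$ for some $c\in\mathcal O$ and $\bm\xi\in\Xi$, add $\bm\xi$ to the list and end the round.
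\item Draw $k$ more samples. Give them shares $t_1,\dots,t_k$, give each sample of Step 2 the share $t_0/m$, and form the blended vector $\bm q$. For each $c\in\mathcal O$, compute the lexicographically first scenario $\bm\xi^c$ that minimizes $h_c(\bm q,\cdot)$.
\item If $h_c(\bm q,\bm\xi^c)\ge(1-\eps)|\bm\lambda|$ for all $c\in\mathcal O$, apply Lemma~\ref{lem:round} and stop. Otherwise, add all $\bm\xi^c$ to the list.
\end{enumerate}

\textit{Proof Sketch of Theorem~\ref{thm:alg}.} The danger is that the scenarios of Step 3 are tailored to the $k$ samples and eliminate little else. Arrange a constant number of samples in $k$ rows. Admissibility shows that some blend with one sample from each row passes the test for $c$, unless the scenario of one such blend also eliminates a sample outside it. A counting argument turns this into a dichotomy: either a round is likely to stop, or it removes an inverse polynomial fraction of $\mathcal V$ in expectation. $\blacksquare$

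\section{Robust Covering without Fairness Constraints}\label{sec:one}

For $C=1$, we recover the robust coverage problem of~\cite{orlin,bogunovic}. The algorithm can now adapt its blend to the only group, which allows a better ratio.

\begin{proposition}\label{prop:one}
Let $C=1$ and $\eps>0$.
\begin{itemize}
\item[(i)] A solver-aided algorithm has ratio $7/9-\eps$ whenever $I\ge a_\eps J$.
\item[(ii)] The gaps in Theorem~\ref{thm:hard}, and hence Corollary~\ref{cor}, hold with $\rs$ replaced by $(e+1)/(e+2)$. In case (a), the failure budgets apply to the blocks of a given partition of the nodes.
\end{itemize}
\end{proposition}

\textbf{Conclusion.} At small failure rates, and under the assumptions of Corollary~\ref{cor}, an MILP solver can guarantee about $72\%$ of the maximin coverage and no more, whereas it can guarantee over $77\%$ for a single group. These are worst-case statements. The exponent in the running time of our algorithm depends on $\eps$, and we make no claim about its practical speed. We leave open a closed form for $\rs$, the exact threshold for each fixed $C$, the threshold at large failure rates, and a polynomial-time reduction for a single budget.

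\begin{thebibliography}{99}\small
\bibitem{aim} S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. \emph{CCC}, 2014.
\bibitem{alekhnovich} M. Alekhnovich. Linear Diophantine equations over polynomials and soft decoding of Reed--Solomon codes. \emph{IEEE Trans. Inform. Theory}, 51(7), 2005.
\bibitem{brs} B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.
\bibitem{bgp} M. Bellare, O. Goldreich, and E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. \emph{Inform. Comput.}, 163(2), 2000.
\bibitem{bogunovic} I. Bogunovic, S. Mitrovi\'c, J. Scarlett, and V. Cevher. Robust submodular maximization: A non-uniform partitioning approach. \emph{ICML}, 2017.
\bibitem{bkrw} M. Braverman, Y. K. Ko, A. Rubinstein, and O. Weinstein. ETH hardness for densest-$k$-subgraph with perfect completeness. \emph{SODA}, 2017.
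\bibitem{bshouty} N. Bshouty, R. Cleve, R. Gavald\`a, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. \emph{J. Comput. System Sci.}, 52(3), 1996.
\bibitem{cai} J.-Y. Cai. $\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$. \emph{J. Comput. System Sci.}, 73(1), 2007.
\bibitem{cvz} C. Chekuri, J. Vondr\'ak, and R. Zenklusen. Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348, 2009.
\bibitem{dinur} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 54(3), 2007.
\bibitem{erdos} P. Erd\H os. On extremal problems of graphs and generalized graphs. \emph{Israel J. Math.}, 2, 1964.
\bibitem{feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4), 1998.
\bibitem{grune} C. Gr\"une and L. Wulf. Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization. \emph{IPCO}, 2025.
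\bibitem{gurevich} Y. Gurevich and S. Shelah. Nearly linear time. \emph{Logic at Botik}, 1989.
\bibitem{gs} V. Guruswami and M. Sudan. List decoding algorithms for certain concatenated codes. \emph{STOC}, 2000.
\bibitem{hkw} G. Hanasusanto, D. Kuhn, and W. Wiesemann. $K$-adaptability in two-stage robust binary programming. \emph{Oper. Res.}, 63(4), 2015.
\bibitem{haviv} I. Haviv, O. Regev, and A. Ta-Shma. On the hardness of satisfiability with bounded occurrences in the polynomial-time hierarchy. \emph{Theory of Computing}, 3, 2007.
\bibitem{kurtz} J. Kurtz. Bounding the optimal number of policies for robust $K$-adaptability. arXiv:2409.12630, 2024.
\bibitem{nwf} G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math. Program.}, 14, 1978.
\bibitem{nguyen} L. N. Nguyen and M. T. Thai. Minimum robust multi-submodular cover for fairness. \emph{AAAI}, 2021.
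\bibitem{orlin} J. Orlin, A. Schulz, and R. Udwani. Robust monotone submodular function maximization. \emph{Math. Program.}, 172, 2018.
\bibitem{pf} N. Pippenger and M. Fischer. Relations among complexity measures. \emph{J. ACM}, 26(2), 1979.
\bibitem{poss} M. Poss, J. Kurtz, M. Goerigk, and D. Henke. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574, 2026.
\bibitem{source} A. Rahmattalabi, P. Vayanos, A. Fulginiti, E. Rice, B. Wilder, A. Yadav, and M. Tambe. Exploring algorithmic fairness in robust graph covering problems. \emph{NeurIPS}, 2019. arXiv:2006.06865.
\bibitem{raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27(3), 1998.
\bibitem{sudan} M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. \emph{J. Complexity}, 13(1), 1997.
\bibitem{tsang} A. Tsang, B. Wilder, E. Rice, M. Tambe, and Y. Zick. Group-fairness in influence maximization. \emph{IJCAI}, 2019.
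\bibitem{udwani} R. Udwani. Multi-objective maximization of monotone submodular functions with cardinality constraint. \emph{NeurIPS}, 2018.
\bibitem{umans} C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. \emph{FOCS}, 1999.
\bibitem{yap} C. Yap. Some consequences of non-uniform conditions on uniform classes. \emph{Theoret. Comput. Sci.}, 26, 1983.
\end{thebibliography}

\appendix

\section{Supplemental Material: Proofs of Statements in Section~\ref{sec:hard}}

Admissibility is preserved when $\bm t$ increases or $\bm\lambda$ decreases. It is also preserved under \emph{scaling} $(\bm t,\bm\lambda)\mapsto(\theta\bm t,\theta\bm\lambda)$ with $\theta\in[0,1]$. Indeed, a product of nonnegative, nonincreasing, convex functions of $\theta$ is convex, so $q_{\theta\bm t}\ge\theta q_{\bm t}$, and $1-\theta|\bm\lambda|\ge\theta(1-|\bm\lambda|)$. In particular, the supremum in Definition~\ref{def:rho} may be taken over rational pairs.

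\subsection{The Value of the Threshold}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
\emph{Upper bound.} Let $\bm\lambda$ be admissible for $\bm t$, with $|\bm t|\le1$, and suppose that $\delta:=1-|\bm\lambda|<5/18$. We may assume that $k\ge3$ and $t_1\ge\dots\ge t_k$. For $i\ge1$, take $p_i=\theta$ and all other entries of $\bm p$ equal to zero. Then~\eqref{eq:adm} gives $\theta\delta\ge(1-\theta)\theta\lambda_i$, and letting $\theta\to0$ shows that $\lambda_i\le\delta$. Next, take $p_1=\dots=p_\kappa=0$ and all other entries equal to one. Then $q_{\bm t}\ge|\bm\lambda|-\kappa\delta$, that is,
\[
e^{-t_0}\prod_{i>\kappa}(1-t_i)\le(\kappa+1)\delta<\frac{5(\kappa+1)}{18}=\prod_{i>\kappa}(1-t_i^*),\qquad\kappa=0,1,2,
\]
where $(t_1^*,t_2^*,\dots):=(\frac12,\frac13,\frac16,0,\dots)$. The case $\kappa=1$ and $|\bm t|\le1$ imply $t_1<1$. Put $a_i:=-\ln(1-t_i)$ and $a_i^*:=-\ln(1-t_i^*)$. The inequalities say that $\Delta_\kappa:=t_0+\sum_{i>\kappa}(a_i-a_i^*)>0$. By concavity of $1-e^{-a}$, we have $t_i-t_i^*\ge(1-t_i)(a_i-a_i^*)$, and for $i>3$ this is at least $(1-t_3)a_i$. Summing, and using $t_0\ge(1-t_3)t_0$, we reach the contradiction
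\[
|\bm t|-1\ge(1-t_1)\Delta_0+(t_1-t_2)\Delta_1+(t_2-t_3)\Delta_2>0.
\]

\emph{Lower bound.} We show that $\bm\lambda=(0,0.279,0.279,0.163)$ is admissible for $\bm t=(0,\frac12,\frac13,\frac16)$. Work in thousandths, with $q:=1000\,q_{\bm t}$. Let $S':=279Y_2+163Y_3$ and $S:=279Y_1+S'$, with means $\mu'$ and $\mu$. Adding the centered variable $\mu-S$ inside the expectation turns~\eqref{eq:adm} into
\[
(1-p_1)\Phi_0+p_1\Phi_1\ge0,\qquad\text{where }\Phi_y:=\EX\bigl[\min\{q-S,\ 279+\mu-S\}\bigm|Y_1=y\bigr].
\]

If $Y_1=0$, then $q-S$ is at least $0,3,54,2$ for $(Y_2,Y_3)=(0,0),(0,1),(1,0),(1,1)$, respectively. Hence
\[
\Phi_0\ge3(1-p_2)p_3+p_2(1-p_3)\min\{54,\mu\}+p_2p_3\min\{2,\mu-163\}.
\]
We claim that $\Phi_0\ge0$. This is clear if $\mu\ge163$. If $\mu\le54$, the last two terms sum to $p_2(\mu-163p_3)\ge0$. In the remaining case, we use $\mu\ge279p_2+163p_3$ and $(1-p_3)(163p_3-54)\le30p_3$, which holds because $187^2<4\cdot163\cdot54$. These give $\Phi_0\ge p_3(279p_2^2-33p_2+3)\ge0$. Moreover, if $\mu'>221$, then $p_2>1/5$ and $\Phi_0\ge2p_3+54p_2(1-p_3)\ge2$.

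If $Y_1=1$, then $q\ge500+S'/2$. Let $T:=442-S'\in[0,442]$ and $\tau:=\EX T=442-\mu'$. Then $\Phi_1\ge G(279p_1)$, where $G(x):=\EX\min\{T/2,\ T-\tau+x\}$. The function $G$ is concave and nondecreasing, with $G(\tau)=\tau/2$ and $G(0)=-\EX(T/2-\tau)^+$. If $\tau\ge221$ or $279p_1\ge\tau$, then $\Phi_1\ge0$ and we are done. Otherwise, $\mu'>221$ and $\tau>0$. From $(T/2-\tau)^+\le T^2/(16\tau)\le442\,T/(16\tau)$ we get $G(0)\ge-28$, and concavity yields $\Phi_1\ge139p_1-28$. Therefore $(1-p_1)\Phi_0+p_1\Phi_1\ge139p_1^2-30p_1+2>0$.
\end{proof}

\subsection{Supporting Results for the Lower Bound}

We use three known results. Case (a) needs only polynomial bounds in Facts~\ref{fact:code} and~\ref{fact:pcpp}.

\begin{fact}[List decoding]\label{fact:code}
For every $\eta>0$, there are an alphabet $\Q$ and polynomial-time computable maps $\Enc:\{0,1\}^s\to\Q^M$, with $M=\tilde O(s)$, that admit the following deterministic decoder. Given $z\in\Q^M$, it runs in time $\tilde O(s)$ and lists $O(1)$ strings, including every $a$ such that $\Enc(a)$ agrees with $z$ in at least $\eta M$ positions.
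\end{fact}

To obtain such a code, take the Reed--Solomon code of degree less than $s$ over a field of size $2^h=\Theta(s)$. Concatenate it with a code of length $\mathrm{poly}(h)$ that is list decodable from agreement $\eta/2$, with constant list size, in time $\mathrm{poly}(h)$~\cite{gs}. Agreement $\eta$ forces the polynomial through $\eta2^h/2$ of the $O(2^h)$ points returned by the inner decoder. If $2^h/s$ is a large constant, all such polynomials can be found~\cite{sudan}, and in quasi-linear time~\cite{alekhnovich}.

\begin{fact}[Assignment testers {\cite[Section 9]{dinur}}]\label{fact:pcpp}
There are an alphabet $\Gamma\supseteq\{0,1\}$, a constant $\theta_0>0$, and a polynomial-time algorithm that maps a Boolean circuit of size $S$ to $\tilde O(S)$ constraints over $\Gamma$, each on two variables, where the variables include the inputs of the circuit. Every satisfying input extends to an assignment that satisfies all constraints. If a Boolean input has relative Hamming distance at least $\delta$ from all satisfying inputs, then every extension violates at least a $\theta_0\delta$ fraction of the constraints.
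\end{fact}

\begin{fact}[Parallel repetition~\cite{raz}]\label{fact:raz}
If a two-prover one-round game has value at most $1-\theta$, its $\ell$-fold repetition has value at most $(1-\theta')^\ell$, where $\theta'>0$ depends only on $\theta$ and the number of answers.
\end{fact}

The first lemma produces a gadget that defeats a given blend.

\begin{lemma}\label{lem:gadget}
Let $\bm t$ be a blend of order $k$ and let $\rho\in(0,1)$. Suppose that no $\bm\lambda$ with $|\bm\lambda|=\rho$ is admissible for $\bm t$. Then there are finitely many triples $(\omega_r,\bm p^r,\chi_r)$, with rational $\omega_r>0$, rational $\bm p^r\in[0,1]^{k+1}$, and $\chi_r:\{0,1\}^k\to\{0,1\}$, such that
\begin{align}
\sum_r\omega_r\EX\bigl[\chi_r(\bm Y)+(1-\chi_r(\bm Y))\,q_{\bm t}(p_0^r,\bm Y)\bigr]&\le\rho,\label{eq:gno}\\
\sum_r\omega_r\EX\bigl[\chi_r(\bm Y)+(1-\chi_r(\bm Y))\,p_\tau^r\bigr]&\ge1,\qquad\tau=0,\dots,k.\label{eq:gyes}
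\end{align}
In the $r$th terms, $Y_1,\dots,Y_k$ are independent with means $p_1^r,\dots,p_k^r$.
\end{lemma}
\begin{proof}
For a pair $(\bm p,\chi)$, let $V$ and $V_\tau$ be the expectations in~\eqref{eq:gno} and~\eqref{eq:gyes}. Suppose that the convex hull of all vectors $(V-\rho V_\tau)_{\tau=0}^k$ misses the open negative orthant. A separating hyperplane then gives $\bm\lambda\ge\bm0$ with $|\bm\lambda|=\rho$ such that, for all $(\bm p,\chi)$,
\[
0\le V-\sum_\tau\lambda_\tau V_\tau=\EX\bigl[\chi\,(1-|\bm\lambda|)+(1-\chi)(q_{\bm t}-\bm\lambda^\top\bm p)\bigr].
\]
Minimizing over $\chi$ pointwise gives~\eqref{eq:adm}, a contradiction. Hence some finite convex combination has averages $0\le\bar V<\rho\min_\tau\bar V_\tau$. Perturb it to rational data and divide the weights by $\min_\tau\bar V_\tau$.
\end{proof}

The second lemma forces the adversary to respect a condition that has short certificates.

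\begin{lemma}\label{lem:hubs}
Fix a rational $\eta\in(0,1)$. Let $\mathcal Z$ be a nonempty family of subsets of a set $\Omega$, recognized by a nondeterministic circuit of size $S\ge|\Omega|$. One can construct a set $H$ of \emph{hubs} and a set of weighted \emph{auxiliary nodes}, where each hub has a set of \emph{outputs} in $\Omega$ and covers some auxiliary nodes, such that:
\begin{itemize}
\item[(i)] for every $Z\in\mathcal Z$, some viable set of hubs has all its outputs in $Z$ and covers auxiliary weight $\eta$;
\item[(ii)] every viable set of hubs covers auxiliary weight at least $1$, or has among its outputs all but at most $\eta|\Omega|$ elements of some $Z\in\mathcal Z$.
\end{itemize}
In version (a), $H$ is partitioned into classes, a set is \emph{viable} if it meets every class, and the construction takes polynomial time. In version (b), a set is \emph{viable} if it has at least $h$ elements, for a specified $h$, and the construction takes time $2^{\tilde O(\sqrt S)}$. The same bounds apply to a common denominator of the weights.
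\end{lemma}
\begin{proof}
Treat the witness bits as inputs. Replicate the bits that describe $Z$ equally often, so that they form at least half of the inputs, and let the circuit check that the copies agree. Apply Fact~\ref{fact:pcpp}, and let $m$ be the number of constraints.

A \emph{literal} is a constraint together with satisfying values for its variables, Boolean on inputs. Its outputs are the elements of $\Omega$ for which it sets a copy to $1$. Two literals \emph{conflict} if they give different values to a common variable. There are at most $gm$ literals, where $g:=|\Gamma|^2$. Every $Z\in\mathcal Z$ gives $m$ \emph{honest} literals, one per constraint, with no conflicts and with outputs in $Z$.

Call $A\subseteq\Omega$ \emph{deficient} if $|Z\setminus A|>\eta|\Omega|$ for all $Z\in\mathcal Z$, and let $\theta:=\theta_0\eta/2$. We claim that
\begin{equation}\label{eq:free}
\text{a conflict-free set of literals with outputs in a deficient set has size at most }(1-\theta)m.
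\end{equation}
Indeed, such a set has at most one literal per constraint. Extending it by zeros gives an assignment that satisfies these constraints and whose inputs have relative distance at least $\eta/2$ from all satisfying inputs.

In both versions, a hub is a tuple of literals, and its outputs are those of its entries. To prove (ii), we assume that a viable set has a deficient output set $A$ and covers auxiliary weight less than $1$, and we derive a contradiction.

\emph{Version (a).} The hubs are all $\ell$-tuples of literals, with one class for each $\ell$-tuple of constraints. Let $\pi$ be the distribution of the tuple $\bm v$ obtained by picking $\ell$ constraints independently and uniformly, and a random variable of each. The auxiliary nodes are the pairs $(\bm v,\bm b)$ with $\bm b\in\Gamma^\ell$, of weight $\eta\pi(\bm v)$. A hub covers $(\bm v,\bm b)$ if, for all $j$, its $j$th literal assigns $b_j$ to $v_j$. The tuples of honest literals prove (i).

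Consider the game in which one prover receives a random constraint and the other a random variable of it. They win if the first names a literal of the constraint with outputs in $A$, and the second names the value that this literal gives to the variable. For fixed strategies, the first prover's literals that agree with the second prover on both variables are conflict-free. By~\eqref{eq:free}, the value is at most $1-\theta/2$. By Fact~\ref{fact:raz}, for a suitable constant $\ell$ independent of $A$, the repeated game has value less than $\eta$.

Let $L(\bm v)$ be the number of covered nodes $(\bm v,\bm b)$, so that $\EX_\pi L<1/\eta$. Let the first prover answer with a hub of the viable set, and the second with a uniformly random covered $\bm b$. They win with probability at least $\EX_\pi[1/L]>\eta$, a contradiction.

\emph{Version (b).} Let $w:=\lceil\kappa\sqrt m\rceil$ for a large constant $\kappa$. The hubs are all conflict-free $3w$-tuples of literals, repetitions allowed, and $h:=m^{3w}$. The auxiliary nodes are all $w$-tuples of literals, of weight $\eta m^{-w}$. A hub covers the tuples whose entries all occur in it. Again, the tuples of honest literals prove (i).

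Pick a uniformly random hub of the viable set, and permute its entries at random to get an exchangeable sequence $X_1,\dots,X_{3w}$. Write $\mathsf H$ for entropy. The numbers $e_j:=\mathsf H(X_j\mid X_{<j})-\ln m$ are nonincreasing. Viability gives $\sum_{j\le3w}e_j\ge0$. As $(X_1,\dots,X_w)$ is a covered auxiliary node, $\sum_{j\le w}e_j\le L:=\ln(1/\eta)$. It follows that $e_w\le L/w$, that $\sum_{j\le2w}e_j\le2L$, and that $e_{2w}\ge-2L/w$. Thus some $j$ with $w\le j<2w$ satisfies
\[
e_j\ge-2L/w\ge-\theta/8,\qquad e_j-e_{j+1}\le3L/w^2.
\]
Given $X_{<j}$, the literals $X_j$ and $X_{j+1}$ have the same law $\nu$, and they never conflict. If two independent samples from $\nu$ conflict with probability $\psi(\nu)$, then the Kullback--Leibler divergence of the joint law from $\nu\otimes\nu$ is at least $-\ln(1-\psi(\nu))\ge\psi(\nu)$. The mean of this divergence is the conditional mutual information $e_j-e_{j+1}$. Hence $\EX\psi(\nu)\le3L/w^2$.

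Since $\mathsf H(\nu)\le\ln(gm)$ and $\EX\mathsf H(\nu)\ge\ln m-\theta/8$, the event $\mathsf H(\nu)\ge\ln m-\theta/4$ has probability at least $\theta/(2\theta+8\ln g)$. Suppose that it occurs. Call a literal heavy if its probability is at least $\zeta/(gm)$, where $\zeta\le1/2$ is a small constant depending on $\theta$ and $g$. The other literals have total probability at most $\zeta$. If there were fewer than $(1-\theta/2)m$ heavy literals, then
\[
\mathsf H(\nu)\le\ln m+\mathsf H(\zeta,1-\zeta)-(1-\zeta)\theta/2+\zeta\ln g<\ln m-\theta/4.
\]
So there are at least $(1-\theta/2)m$ heavy literals, and their outputs lie in $A$. Deleting one literal from each conflicting pair leaves a conflict-free set, so by~\eqref{eq:free} there are at least $\theta m/2$ such pairs. Thus $\psi(\nu)\ge\theta\zeta^2/(2g^2m)$ on this event. For large $\kappa$, this contradicts $\EX\psi(\nu)\le3L/(\kappa^2m)$.
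\end{proof}

The third lemma shows that every solution looks locally like a blend. Let $U:=[M]^d\times[R]$ be a set of \emph{slots}, and suppose that each slot $u$ carries a set of \emph{words} from $\Q^d$. A \emph{view} is a partial map $v$ from $[d]$ to $[M]$, and its size is the size of its domain. Let $U_v$ be the set of slots with $u_j=v(j)$ on this domain. A \emph{label} of $v$ is a map $\sigma$ from the domain to $\Q$. For a partial map $\sigma$, let $t(\sigma\mid v)$ be the fraction of slots in $U_v$ that carry a word extending $\sigma$.

Given $j$ outside the domain of $v$, write $v_i$ for the extension of $v$ by $j\mapsto i$, and $\sigma b$ for the extension of $\sigma$ by $j\mapsto b$. Put
\[
\leak_i(\sigma):=\sum_{b\in\Q}t(\sigma b\mid v_i)-\max_{b\in\Q}t(\sigma b\mid v_i).
\]
Below, $i$ is uniform on $[M]$ and $\sigma$ ranges over the labels of $v$.

\begin{lemma}\label{lem:view}
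For all $k\ge1$, $\eta\in(0,1)$, and $\Q$, there is a constant $d$ with the following property. If the average number of words per slot is at most $1+1/k$, then there are a view $v$ of size at least $k$ and an index $j$ outside its domain such that
\[
\sum_\sigma t(\sigma\mid v)\le1+\frac2k,\qquad\EX_i\sum_\sigma\bigl|t(\sigma\mid v_i)-t(\sigma\mid v)\bigr|\le\eta,\qquad\max_\sigma\EX_i\leak_i(\sigma)\le\eta.
\]
\end{lemma}
\begin{proof}
Let $\phi(t):=2t-t^2$. Consider numbers $t_b\in[0,1]$ with sum $S$ and maximum $\mu$, and let $0\le t\le\min\{S,1\}$. Then
\begin{equation}\label{eq:phi}
\sum_b\phi(t_b)-\phi(t)\ge S(2-\mu)-\phi(\min\{S,1\})\ge\min\{S-\mu,\ (S-\mu)^2\},
\end{equation}
because the middle expression equals $S(S-\mu)$ if $S\le1$, and $S-1+S(1-\mu)$ otherwise.

Let $B(v)$ be the average number of words per slot of $U_v$, so that $\sum_\sigma t(\sigma\mid v)\le B(v)$. Define
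\[
\Psi(v):=\sum_\sigma\phi(t(\sigma\mid v)),\qquad\Delta:=\sum_\sigma\Var_it(\sigma\mid v_i),\qquad D:=\sum_\sigma\EX_i\min\{\leak_i(\sigma),\leak_i(\sigma)^2\}.
\]
Since $\EX_it(\sigma\mid v_i)=t(\sigma\mid v)$ and $t(\sigma\mid v_i)\le\sum_bt(\sigma b\mid v_i)$, inequality~\eqref{eq:phi} yields
\begin{equation}\label{eq:pot}
\EX_i\Psi(v_i)\ge\Psi(v)-\Delta+D.
\end{equation}
Fix $v$ and $\sigma$, and consider the indicator that a random slot of $U_v$ carries a word extending $\sigma$. Its centered conditional expectations given the individual free coordinates are orthogonal projections onto mutually orthogonal spaces. Their variances therefore sum to at most $t(\sigma\mid v)$. For $v$ of size $\ell$ and uniform $j$, we get $\EX_j\Delta\le B(v)/(d-\ell)$.

Let $d\ge k+2L$, and choose uniformly first $\ell\in\{k,\dots,k+L-1\}$, then $v$ of size $\ell$, and then $j$. We have $\EX B(v)\le1+1/k\le2$ and $\EX\Delta\le2/(d-k-L)$. As $0\le\Psi\le2B$, telescoping~\eqref{eq:pot} over $\ell$ gives $\EX D\le6/L$. By Markov's inequality, $B(v)\le1+2/k$ with probability at least $1/(k+2)$. If $L$ and then $d$ are large enough, some outcome with this property also has $D\le\eta^2/4$ and $\Delta\le\eta^2|\Q|^{-k-L}$. The second assertion follows by the Cauchy--Schwarz inequality. The third follows from $x\le\eta/2+(2/\eta)\min\{x,x^2\}$ for $x\ge0$.
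\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Constants.} Let $\rho:=\rs+\eps/2$, which we may assume is less than $1$. Choose $k\ge10$ with $(1+7/k)\rs<\rho$. Let $\mathcal T$ be the finite set of blends of order $k$ with $|\bm t|\le1+7/k$ whose entries are multiples of $1/k^2$. By scaling, none of them has an admissible vector with $|\bm\lambda|=\rho$. Fix a gadget from Lemma~\ref{lem:gadget} for each, and let $\bar\omega$ be the largest total weight $\sum_r\omega_r$. Choose a rational $\eta>0$, small in terms of $\eps$, $k$, and $\bar\omega$. Take the code from Fact~\ref{fact:code} and the constant $d$ from Lemma~\ref{lem:view}.

\emph{Hubs.} Pad the outer assignment $a$ to $s$ bits, and call it \emph{refutable} if $\varphi(a,a')$ is false for some $a'$. Let $\Omega:=[M]\times\Q^k$. The family $\mathcal Z$ consists of $\Omega$ itself and of the sets
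\[
Z(z^1,\dots,z^k):=\{(i,z_i^1,\dots,z_i^k):i\in[M]\}
\]
for which every assignment on the decoder's lists for $z^1,\dots,z^k\in\Q^M$ is refutable. A nondeterministic circuit of size $\tilde O(s)$ recognizes $\mathcal Z$, since quasi-linear time computations can be verified by circuits of quasi-linear size~\cite{gurevich,pf}. Apply the appropriate version of Lemma~\ref{lem:hubs} with parameter $\eta|\Q|^{-k}$. The error in part (ii) of that lemma is then at most $\eta M$ elements.

\emph{Candidates.} The candidate monitors are the hubs and the \emph{slot monitors} $(u,\alpha)\in U\times\Q^d$, where $U=[M]^d\times[R]$ and $R$ is fixed below. The budget is $I:=|U|+|H|$.

\emph{Groups.} We first describe groups of weighted nodes. There is one group for each choice of a view $v$, an index $j$ outside its domain, distinct labels $\sigma_1,\dots,\sigma_k$ of $v$, and a blend $\bm t\in\mathcal T$. We call the remaining labels of $v$ \emph{minor}. The group contains its own copy of the auxiliary nodes. It also contains the nodes $(i,r,f,g)$, where $i\in[M]$, the index $r$ ranges over the gadget of $\bm t$, and $(f,g)$ is an outcome of the following independent random choices.
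\begin{itemize}
\item For each $\tau\in[k]$ and $b\in\Q$, draw a bit $f(\sigma_\tau,b)$ with mean $p_\tau^r$.
\item For each minor $\sigma$, draw one bit with mean $p_0^r$, and let $f(\sigma,b)$ equal this bit for all $b\in\Q$.
\item For each label $\sigma$, draw a slot $g(\sigma)$ uniformly from $U_{v_i}$.
\end{itemize}
The weight of $(i,r,f,g)$ is $\omega_r/M$ times the probability of $(f,g)$. This node is adjacent to
\begin{itemize}
\item the slot monitors $(u,\alpha)$ with $u=g(\sigma)$ and $f(\sigma,\alpha_j)=1$, where $\sigma$ is the label that $\alpha$ extends;
\item the hubs that have an output $(i,b_1,\dots,b_k)$ with $\chi_r\bigl(f(\sigma_1,b_1),\dots,f(\sigma_k,b_k)\bigr)=1$.
\end{itemize}
Since $|U_{v_i}|\ge R$, a slot monitor covers weight at most $\bar\omega/R$ in any group.

\emph{Uncertainty set.} In case (a), duplicate groups until there are more groups than classes. Place each class of hubs in a different group, whose failure budget is the size of the class minus one. Place the slot monitors in another group, and give budget zero to all groups without hubs. In case (b), place the candidates anywhere and set $J:=|H|-h$. In both cases, the available hubs form a viable set in every scenario. Conversely, for every viable set, failing exactly the hubs outside it is a scenario.

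\emph{Unweighted graph.} The numbers $C$ and $J\le|H|$ do not depend on $R$. We can therefore choose $R$, polynomial in $M$ and $|H|$, such that $CJ\le I^\beta$, $|H|\le R/k$, and $|H|\bar\omega/R\le\eta$. As $k$, $d$, and $|\Q|$ are constants, the number of weighted nodes and a common denominator $D$ of their weights are polynomial in $M$, $R$, and the bound in Lemma~\ref{lem:hubs}. Enlarge $D$ so that there are at most $\eta D$ candidates. Replace each node of weight $\omega$ by $D\omega$ copies, and add isolated nodes so that all groups have the same size $N'$. We measure coverage in units of $D$. A monitor that is not a candidate covers only candidates, so all such monitors together add at most $\eta$ to any group.

\emph{True formulas.} Let $a$ be an assignment that is not refutable, and let $z^\star:=\Enc(a)$. Select all hubs and, for each slot $u$, the monitor with word $(z^\star_{u_1},\dots,z^\star_{u_d})$. Fix a group and a scenario. Failed slot monitors cost at most $\eta$, so we ignore them for now. If the available hubs cover auxiliary weight at least $1$, the group has coverage at least $1$. Otherwise, their outputs include all but at most $\eta M$ elements of some $Z\in\mathcal Z$.

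Call $(i,b_1,\dots,b_k)$ \emph{fresh} if $b_\tau\ne z_i^\star$ for all $\tau$. If $Z=Z(z^1,\dots,z^k)$, then $a$ is on none of the lists, so each $z^\tau$ agrees with $z^\star$ in fewer than $\eta M$ positions. Hence $Z$ has a fresh element in at least $(1-k\eta)M$ positions, and this also holds for $Z=\Omega$. The available hubs thus have a fresh output in at least $(1-(k+1)\eta)M$ positions.

Consider such an output $(i,b_1,\dots,b_k)$, and let $Y_\tau:=f(\sigma_\tau,b_\tau)$. All selected words on $U_v$ extend the same label $\sigma^\star$. The node $(i,r,f,g)$ is covered by a hub if $\chi_r(\bm Y)=1$, and by the monitor in slot $g(\sigma^\star)$ if $f(\sigma^\star,z_i^\star)=1$. By freshness, the last bit is independent of $\bm Y$. Its mean is $p_\tau^r$ if $\sigma^\star=\sigma_\tau$, and $p_0^r$ if $\sigma^\star$ is minor. By~\eqref{eq:gyes}, position $i$ contributes at least $1/M$. Every group therefore has coverage at least $1-(k+2)\eta$ in every scenario. Set $W_0:=(1-(k+2)\eta)D/N'$.

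\emph{False formulas.} Consider any solution, and let each slot carry the words of its selected monitors. The average number of words per slot is at most $I/|U|\le1+1/k$, so Lemma~\ref{lem:view} provides $v$ and $j$. Let $\sigma_1,\dots,\sigma_k$ be the labels with the largest values of $t(\sigma\mid v)$. Each minor label has $t(\sigma\mid v)\le2/k$. Define $\bm t$ by rounding the numbers
\[
\frac1{1-2/k}\sum_{\sigma\text{ minor}}t(\sigma\mid v),\quad t(\sigma_1\mid v),\quad\dots,\quad t(\sigma_k\mid v)
\]
up to multiples of $1/k^2$. Then $|\bm t|\le\frac{k+2}{k-2}+\frac{k+1}{k^2}\le1+\frac7k$, so $\bm t\in\mathcal T$. We bound the coverage of the group indexed by $(v,j,\sigma_1,\dots,\sigma_k,\bm t)$.

Let $z_i^\tau$ be a symbol $b$ that maximizes $t(\sigma_\tau b\mid v_i)$. All assignments are refutable, so $Z(z^1,\dots,z^k)\in\mathcal Z$. Fail the hubs outside the viable set that Lemma~\ref{lem:hubs}(i) provides for this set. The remaining hubs cover auxiliary weight at most $\eta$. They cover $(i,r,f,g)$ only if $\chi_r(\bm Y)=1$, where now $Y_\tau:=f(\sigma_\tau,z_i^\tau)$.

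Fix $i$, $r$, and the bits $f(\sigma_\tau,b)$. For each label $\sigma$, consider the event that a selected monitor whose word extends $\sigma$ covers the node. These events are independent, since each depends only on $g(\sigma)$ and $f(\sigma,\cdot)$. The probability of the event is $p_0^r\,t(\sigma\mid v_i)$ for minor $\sigma$, and at most $Y_\tau\,t(\sigma_\tau\mid v_i)+\leak_i(\sigma_\tau)$ for $\sigma=\sigma_\tau$. The probability of a union of independent events is nondecreasing and $1$-Lipschitz in each of their probabilities. Hence the slot monitors cover the node with probability at most
\[
1-\prod_{\sigma\text{ minor}}\bigl(1-p_0^r\,t(\sigma\mid v)\bigr)\prod_{\tau=1}^k\bigl(1-Y_\tau\,t(\sigma_\tau\mid v)\bigr)+E_i\ \le\ q_{\bm t}(p_0^r,\bm Y)+E_i,
\]
where $E_i:=\sum_\sigma|t(\sigma\mid v_i)-t(\sigma\mid v)|+\sum_\tau\leak_i(\sigma_\tau)$. The inequality uses $1-x\ge\exp(-x/(1-2/k))$ for $0\le x\le2/k$. By Lemma~\ref{lem:view}, $\EX_iE_i\le(k+1)\eta$. By~\eqref{eq:gno}, the coverage of the group is at most $\rho+(k+1)\bar\omega\eta+2\eta$. For small $\eta$, this is at most $(\rs+\eps)(1-(k+2)\eta)$, as required.
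\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply Theorem~\ref{thm:hard} with $\eps/2$, run the algorithm, and evaluate $W(\bm x)$ with the oracle. Comparing $W(\bm x)/W_0$ with a fixed rational strictly between $\rs+\eps/2$ and $\rs+\eps$ decides the formula with probability at least $2/3$. This proves (b). In case (a), we get $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\Pi_2^p/\mathrm{poly}$, and $\Sigma_2^p\subseteq\Pi_2^p/\mathrm{poly}$ implies that the hierarchy collapses~\cite{yap}.
\end{proof}

\section{Supplemental Material: Proofs of Statements in Section~\ref{sec:alg}}

We use two further known results.

\begin{fact}[\cite{bgp}]\label{fact:sample}
With an NP oracle, one can sample exactly uniformly, in expected polynomial time, from the satisfying inputs of a satisfiable circuit.
\end{fact}

\begin{fact}[\cite{cvz}]\label{fact:tail}
Let $f$ be a nonnegative monotone submodular function with marginal values at most $1/\Lambda$. If a random set $X$ contains its elements independently and $\mu=\EX f(X)$, then $\Pr[f(X)\le(1-\eps)\mu]\le\exp(-\eps^2\mu\Lambda/2)$.
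\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:reserve}]
For each $c$, start with $P_c=\emptyset$, with $w_{cn}=1/T_c$ for $n\in\mathcal N_c$, and with $w_{cn}=0$ otherwise. Repeat the following while $|P_c|<\Lambda$ and some $\nu\notin P_c$ can cover nodes of total current weight at least $1/\Lambda$: add $\nu$ to $P_c$, remove a total of exactly $1/\Lambda$ from the weights of these nodes, and charge the removed weight to $\nu$. Let $P:=\bigcup_cP_c$, $d_c:=|P_c|/\Lambda$, and $\mathcal O:=\{c:|P_c|<\Lambda\}$. For open $c$, each monitor outside $P$ covers remaining weight less than $1/\Lambda$.

The quantity $F_c(\bm x,\bm\xi)/T_c$ is the sum of the removed and the remaining weight on the covered nodes. The total removed weight is $d_c$, and each covered node lies in $A_{\bm\xi}$ or has $y_n(\bm x)=1$. This proves (i).

Now let $\bm x\supseteq P$. Removed weight is lost only when the monitor to which it is charged fails, at a cost of at most $1/\Lambda$ per failure in $P_c$. For open $c$, remaining weight that is counted in $h_c$ is lost only when a monitor outside $P$ fails, at a cost of less than $1/\Lambda$ per failure. The total loss is at most $J/\Lambda\le\eps$. Since $d_c=1$ for $c\notin\mathcal O$, this proves (ii).
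\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
For each $j$, keep each monitor of $\bm x^j\setminus P$ independently with probability $(1-\eps)\pi_j$. Let $\bm x$ consist of $P$ and all monitors kept at least once. The number of kept monitors has mean at most $(1-\eps)I$ and variance at most $I$. If $a_\eps$ is large relative to $a'_\eps$, then $|P|\le\eps I/2$, and Chebyshev's inequality gives $\Pr[|\bm x|>I]\le4/(\eps^2I)\le1/4$.

As in the scaling argument, $\EX y_n(\bm x)\ge(1-\eps)q_n$. Hence $\EX h_c(\bm y(\bm x),\bm\xi)\ge(1-\eps)\gamma\ge1/2$ for all open $c$ and all $\bm\xi$. By Fact~\ref{fact:tail} and Lemma~\ref{lem:reserve}(i),
\[
\Pr\bigl[h_c(\bm y(\bm x),\bm\xi)<(1-\eps)^2\gamma\bigr]\le\exp(-\eps^2\Lambda/4).
\]
The function $h_c(\cdot,\bm\xi)$ depends only on $c$ and on the failures inside $P$. There are at most $(C+1)\bigl(e(C+1)\Lambda/J\bigr)^J$ such functions. For large $a'_\eps$, the union bound gives probability at most $1/4$. By Lemma~\ref{lem:reserve}(ii), $\bm x$ is as required with probability at least $1/2$. We check this with the solver and repeat if necessary.
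\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
A report in Step 1 is correct. An output in Step 4 has ratio at least $(1-\eps)|\bm\lambda|-3\eps\ge\rs-5\eps$, by Lemma~\ref{lem:round}. Each round takes expected polynomial time, by Fact~\ref{fact:sample} and binary search with the oracle. It remains to bound the number of rounds.

By Lemma~\ref{lem:reserve}(i), $h_c(\bm y(\bm x),\bm\xi)\ge1$ whenever $\bm\xi$ does not eliminate $\bm x$. As $h_c$ is affine and nonnegative,
\begin{equation}\label{eq:mean}
\text{if }\bm\xi\text{ eliminates at most an }\eps\text{ fraction of some samples with mean vector }\bm p,\text{ then }h_c(\bm p,\bm\xi)\ge1-\eps.
\end{equation}
By Hoeffding's inequality and a union bound over at most $2^N$ scenarios, the following holds with probability at least $1/2$: every scenario that eliminates more than an $\eps$ fraction of the samples of Step 2 eliminates at least an $\eps/2$ fraction of $\mathcal V$. Condition on such samples. If the round ends in Step 2, then $\mathcal V$ loses at least an $\eps/2$ fraction, by~\eqref{eq:mean}. So assume that $h_c(\bm p^0,\bm\xi)\ge1-\eps$ for all open $c$ and all $\bm\xi$.

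Suppose that the round stops with probability less than $1/2$. Then, for some open $c$, a random $k$-tuple fails the test of Step 4 for $c$ with probability at least $\theta:=1/(2C+2)$. Let $\zeta$ be the expected fraction of $\mathcal V$ eliminated by the scenario $\bm\xi^c$ of a random $k$-tuple, and let $r:=\lceil1/\eps\rceil$. We claim that
\begin{equation}\label{eq:progress}
\zeta\ge\theta^{\,r^k}/(k\,r^{k+1}).
\end{equation}
Draw a $k\times r$ array of independent samples from $\mathcal V$. A \emph{transversal} consists of one entry from each row. All $r^k$ transversals fail the test for $c$ with probability at least $\theta^{\,r^k}$. This follows by applying Jensen's inequality to one row at a time, as in~\cite{erdos}.

Suppose that all transversals fail, and that no transversal's scenario eliminates an entry outside that transversal. Let $\bm p^i$ be the mean vector of row $i$, and write $\bm p_n:=(p_n^0,\dots,p_n^k)$. For a uniformly random transversal, the $k$ coverage indicators of node $n$ are independent with means $p_n^1,\dots,p_n^k$. Its blended vector satisfies $q_n\ge q_{\bm t}(p_n^0,\bm Y)$, where $\bm Y$ lists these indicators. By~\eqref{eq:adm}, some transversal therefore has
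\[
\sum_nw_{cn}\min\{q_n-\bm\lambda^\top\bm p_n,\ 1-|\bm\lambda|\}\ge0.
\]
For its scenario $\bm\xi$, it follows that
\[
h_c(\bm q,\bm\xi)-\sum_{i=0}^k\lambda_ih_c(\bm p^i,\bm\xi)=(1-|\bm\lambda|)\Bigl(d_c+\sum_{n\in A_{\bm\xi}}w_{cn}\Bigr)+\sum_{n\notin A_{\bm\xi}}w_{cn}\bigl(q_n-\bm\lambda^\top\bm p_n\bigr)\ge0.
\]
This scenario eliminates at most one entry of each row. By~\eqref{eq:mean} and the assumption on $\bm p^0$, we have $h_c(\bm p^i,\bm\xi)\ge1-\eps$ for all $i$. Hence $h_c(\bm q,\bm\xi)\ge(1-\eps)|\bm\lambda|$, and the transversal passes the test, a contradiction.

Thus, with probability at least $\theta^{\,r^k}$, the scenario of some transversal eliminates an entry outside it. There are at most $k\,r^{k+1}$ pairs of a transversal and an outside entry, and for each pair this has probability $\zeta$. This proves~\eqref{eq:progress}.

Consider the potential $1+\ln|\mathcal V|$, set to zero once the algorithm stops or $\mathcal V$ is empty. It starts at most at $N+1$. It drops by at least $x$ when a fraction $x$ of $\mathcal V$ is eliminated, and by at least $1$ when the algorithm stops in Step 4. Its expected drop per round is at least $\frac12\min\{\eps/2,\ \theta^{\,r^k}/(k\,r^{k+1})\}$. As $k$ and $r$ depend only on $\eps$, the expected number of rounds is polynomial. Restarting with an empty list after twice that many rounds keeps the list, and hence the expected running time, polynomial.
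\end{proof}

\section{Supplemental Material: Proof of the Statement in Section~\ref{sec:one}}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
(i) There is a single target, and we drop its index. If it is not open, the reserve suffices. Otherwise, repeat Steps 1 and 2 until $\mathcal V$ is empty or the mean vector $\bm p$ satisfies $h(\bm p,\bm\xi)\ge1-\eps$ for all $\bm\xi$. As above, this takes expected polynomial time. Let $B:=\sum_nw_np_n$ and $V:=\sum_nw_np_n(1-p_n)$. By Lemma~\ref{lem:round}, it suffices to find a blended vector with $h\ge7/9-\eps$ in all scenarios.

If $B\ge7/9$, some sample has $h(\bm y,\bm\xi)\ge\sum_nw_ny_n\ge7/9$. If $V\le2/9$, some sample has $\sum_nw_n(p_n-y_n)^+\le2/9$, since this sum has mean $V$ over the samples. It satisfies $h(\bm y,\bm\xi)\ge h(\bm p,\bm\xi)-2/9$. In both cases, give that sample the share $1$.

Otherwise, $\sum_nw_np_n^2/B=1-V/B<5/7$. Give all samples equal shares, so that $q_n\ge1-e^{-p_n}$. The function $G(p):=\int_0^1(1-e^{-px})\,dx$ is increasing and concave, and $p\,G(p)=p-1+e^{-p}$. Moreover, $G(5/7)<2/7$ because $e^{5/7}>49/24$. By Jensen's inequality,
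\[
h(\bm p,\bm\xi)-h(\bm q,\bm\xi)\le\sum_nw_np_nG(p_n)\le B\,G(5/7)<\tfrac79\cdot\tfrac27=\tfrac29.
\]
Trying all targets and rescaling $\eps$ proves (i).

(ii) Use the code and the hubs of Theorem~\ref{thm:hard} with $k=1$, so that $\Omega=[M]\times\Q$. The slot monitors are the triples $(i,u,b)\in[M]\times[R]\times\Q$, and $I:=MR+|H|$. The only group contains the auxiliary nodes and two further kinds of nodes.
\begin{itemize}
\item For each $i\in[M]$ and $g:\Q\to[R]$, a node of weight $e/(MR^{|\Q|})$ is adjacent to the monitors $(i,g(b),b)$, $b\in\Q$.
\item For each slot monitor $(i,u,b)$, a node of weight $1/(MR)$ is adjacent to that monitor and to the hubs with output $(i,b)$.
\end{itemize}
In case (a), each class of hubs is a block whose failure budget is its size minus one, and all other nodes form a block with budget zero. In case (b), $J:=|H|-h$. Replace $e$ by a rational within $\eta$ of it, take $R\ge|H|/\eta$ with $J\le I^\beta$, and pass to an unweighted graph as before. These changes, and the failures of slot monitors, affect the coverage by $O(\eta)$.

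If the formula is true, select all hubs and the monitors $(i,u,z_i^\star)$. The latter cover weight $e$ of the first kind and weight $1$ of the second. The available hubs cover auxiliary weight at least $1$, or have a fresh output in at least $(1-2\eta)M$ positions. The coverage is at least $e+2-O(\eta)$.

If the formula is false, consider any solution. Let $t_{ib}$ be the fraction of the monitors $(i,\cdot,b)$ that it selects. Let $S_i:=\sum_bt_{ib}$, and let the symbol $z_i$ attain $\mu_i:=\max_bt_{ib}$. Leave available a viable set of hubs with outputs in $Z(z)$, as in Lemma~\ref{lem:hubs}(i). Position $i$ then contributes at most $1/M$ times
\[
e-e\prod_b(1-t_{ib})+1+S_i-\mu_i\ \le\ e-1+2S_i.
\]
To verify the inequality, we need $e\prod_b(1-t_{ib})\ge2-S_i-\mu_i$. This is trivial if $\mu_i=1$. Otherwise, with $x:=(S_i-\mu_i)/(1-\mu_i)$,
\[
e\prod_b(1-t_{ib})\ge(1-\mu_i)e^{1-x}\ge(1-\mu_i)(2-x)=2-S_i-\mu_i.
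\]
The average of $S_i$ is at most $1+\eta$, so the coverage is at most $e+1+O(\eta)$. Taking $\eta$ small completes the proof.
\end{proof}

\end{document}
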